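\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\<{\langle}
\def\>{\rangle}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\reals{\mathbb{R}}
\def\normal{{\sf N}}
\def\sT{{\sf T}}
\def\ball{{\sf B}}
\def\sG{{\sf G}}
\def\cD{{\cal D}}
\def\cF{{\cal F}}
\def\eps{\varepsilon}
\def\de{{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Contextual Block Models with Geometry:\\ the Exact Threshold at Large Finite Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the contextual stochastic block model, two hidden communities are observed through a sparse graph and through high-dimensional covariates. The weak recovery threshold is $\lambda^2+\mu^2/\gamma=1$, and its derivation relies on the graph having few short cycles. We determine the threshold when links are confined to nearby pairs in a known geometry of polynomial growth, such as a lattice. Recovery is possible if and only if $\mu^2\chi/\gamma>1$, where $\chi$ is the expected sum of the squared posterior correlations of a vertex given the graph alone. One graph filter followed by PCA attains this threshold.

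We prove this for all $\mu,\gamma>0$ under three conditions: the number $N$ of vertices within range is a large fixed constant, the pairs within range each carry $O(1/N)$ information through a symmetric or weak channel, and $\lambda^2\le 1-N^{-c}$. There is no error term in $N$. At short range we prove the same statement when an associated percolation decays exponentially and $\gamma$ is large.
\end{abstract}

\section{Introduction}

Many data sets come with both a network and a long feature vector at each node. Either source may be too weak to reveal the latent groups by itself. One then wants to know when the two together suffice, and how to combine them.

Deshpande, Montanari, Mossel and Sen \cite{DMMS} made this question precise by pairing a stochastic block model of strength $\lambda$ with a spiked covariance model of strength $\mu$ and aspect ratio $\gamma$. They predicted the threshold $\lambda^2+\mu^2/\gamma=1$ and proved it in the limit of large degree. Lu and Sen \cite{LuSen} proved it at bounded degree.

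In that model any two nodes may be linked, so the graph is locally a tree. Networks with a spatial component are different. As an example, consider cells in a tissue section, each with a gene expression profile, and each able to interact only with the cells around it. Here triangles and other short cycles are everywhere, and belief propagation is no longer exact. The available tools, such as information percolation and path counting, give upper and lower bounds that do not meet.

A candidate for the general answer appears on rewriting the condition of \cite{DMMS}, for $\lambda<1$, as
\[
\frac{\mu^2}{\gamma}\cdot\frac{1}{1-\lambda^2}>1 .
\]
On the limiting tree, $1/(1-\lambda^2)$ is the expected sum over $j$ of the squared correlation between the label of the root and the label of $j$. This \emph{susceptibility} $\chi$ makes sense on any graph. The difficulty is to show that no estimator, however nonlinear or expensive, succeeds when $\mu^2\chi/\gamma\le 1$. On a graph with cycles we have no formula for $\chi$, so this has to be done without computing it. Our contributions are the following.

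\begin{description}
\item[Exact threshold:] For block models of large finite range on graphs of polynomial growth, under the conditions listed in Section~\ref{sec:results}, weak recovery is possible if and only if $\mu^2\chi/\gamma>1$. The critical case is included. For short-range models in the subcritical percolation regime, the same holds when $\gamma$ is large.
\item[A correlation inequality:] In the large-range models, Gaussian side information of strength $s$ at every vertex yields squared overlap at most $\chi s$. This holds for every $s$ and every system size, although the posterior is a frustrated spin system.
\item[Algorithm:] In both settings, a spectral method applied to suitably filtered covariates succeeds in polynomial time whenever $\mu^2\chi/\gamma>1$.
\end{description}

Section~\ref{sec:results} states the results and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:overview} outlines the proofs, which are given in full in the appendices.

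\section{Model and main results}\label{sec:results}

Let $v$ be uniform in $\{\pm1\}^n$. As in \cite{DMMS}, the covariate matrix is
\begin{align}\label{eq:cov}
B=\sqrt{\frac{\mu}{n}}\,uv^\sT+\frac{Z}{\sqrt p}\in\reals^{p\times n},
\end{align}
where $u\sim\normal(0,I_p/p)$ and $Z$ has independent standard normal entries. Throughout, $\mu>0$ is fixed and $n/p\to\gamma\in(0,\infty)$. An estimator is a function $\hat v$ of the data with $\|\hat v\|_2=\sqrt n$. It achieves \emph{weak recovery} if, for some $\eps>0$, we have $|\<\hat v,v\>|\ge\eps n$ with probability tending to one. Without geometry the answer is known.

\begin{theorem}[\cite{LuSen}, predicted in \cite{DMMS}]
Fix $d>1$. Suppose that we observe $B$ and a graph in which each pair $ij$ is linked with probability $(d+\lambda\sqrt d\,v_iv_j)/n$. Weak recovery is possible if $\lambda^2+\mu^2/\gamma>1$ and impossible if $\lambda^2+\mu^2/\gamma<1$. (In \cite{LuSen} the overlap is measured in expectation.)
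\end{theorem}

We describe geometry by a known graph $H$ on $[n]$, whose edges are the pairs within range of each other. Distances and balls $\ball(i,r)$ refer to $H$. For each edge $e=ij$ of $H$ we observe a variable $A_e$, with law $P_e^+$ or $P_e^-$ according to the sign of $v_iv_j$. Given $v$, these variables and $B$ are independent. We write $A=(A_e)_e$.

Set $P^0_e=(P^+_e+P^-_e)/2$, with expectation $\E_0$. Define $t_e=t_e(A_e)\in[-1,1]$ by $\de P_e^\pm/\de P^0_e=1\pm t_e$, and let
\[
\eta_e=\E_0\,t_e^2,\qquad \lambda^2=\max_i\sum_{e\ni i}\eta_e .
\]
The channel on $e$ is \emph{symmetric} if $t_e$ and $-t_e$ have the same law under $P^0_e$. We use two conditions, in which $N$ and $\nu,K\ge1$ do not depend on $n$.

\begin{description}
\item[(G) Polynomial growth.] Every ball of radius $r$ has at most $N(r+1)^\nu$ vertices.
\item[(S) Spread-out information.] Every vertex has at least $N/K$ neighbors in $H$. Every edge has $\eta_e\le K/N$, and its channel is either symmetric or \emph{weak}, meaning that $t_e^2\le K/N$ always.
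\end{description}

The posterior correlations given the graph, and the susceptibility, are
\begin{align}\label{eq:chi}
C_{ij}=\E[v_iv_j\mid A],\qquad \chi_n=\frac1n\sum_{i,j}\E\,C_{ij}^2\ \ge 1 .
\end{align}
Under the hypotheses of either theorem below, $\chi_n$ is bounded. We assume that $\chi_n\to\chi$, which can then always be arranged along a subsequence. Our main result is the following.

\begin{theorem}\label{thm:main}
For all $K,\nu$ there exist $c>0$ and $N_0$ with the following property. Fix $N\ge N_0$, and suppose that {\rm(G)}, {\rm(S)} and $\lambda^2\le1-N^{-c}$ hold for every $n$. Then, for all $\mu,\gamma>0$:
\begin{enumerate}
\item If $\mu^2\chi/\gamma\le1$, every estimator $\hat v(A,B)$ satisfies $\E\<\hat v,v\>^2/n^2\to0$.
\item If $\mu^2\chi/\gamma>1$, the polynomial-time estimator of Section~\ref{sec:algo} achieves weak recovery.
\end{enumerate}
\end{theorem}

For the two main examples, take a $\nu$-dimensional discrete torus whose side tends to infinity. Let $H$ join each vertex to the other $N-1$ points of a fixed cube centered at it.
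\begin{itemize}
\item In the \emph{geometric block model}, a pair within range is linked with probability $b+\lambda v_iv_j\sqrt{b(1-b)/(N-1)}$, where $b\in(0,1)$ is fixed. These channels are weak.
\item In the \emph{signed model}, a pair within range is linked with probability $d/(N-1)$, and a link reports $v_iv_j$ correctly with probability $(1+\lambda/\sqrt d)/2$. These channels are symmetric, and any average degree $d\in[\lambda^2,N-1]$ is allowed.
\end{itemize}
In both cases $\eta_e=\lambda^2/(N-1)$.

\begin{corollary}\label{cor:torus}
In either example, let $N$ be large enough in terms of $\nu$ (and $b$), and let $0<\lambda^2\le1-N^{-c}$. Then $\chi=\lim\chi_n$ exists, and weak recovery is possible if and only if $\mu^2/\gamma>1/\chi$. Moreover $|1/\chi-(1-\lambda^2)|\le N^{-9/10}$. In the signed model $1/\chi>1-\lambda^2$, so the curve $\lambda^2+\mu^2/\gamma=1$ is not the threshold.
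\end{corollary}

Our second result allows any range and any channels, at the price of a condition on $\gamma$. Let
\[
\eta^*_e=\sup_{|m|<1}\,(1-m^2)\,\E_0\frac{t_e^2}{1+mt_e}\ \in[\eta_e,1].
\]
Open each edge of $H$ independently with probability $\eta^*_e$. Let $\vartheta(r)$ be the largest probability, over $i$, that $i$ is connected to a vertex at distance at least $r$.

\begin{theorem}\label{thm:short}
Suppose that {\rm(G)} holds and that $\vartheta(r)\le Ke^{-r/K}$ for all $r$ and $n$. Then conclusion 2 of Theorem~\ref{thm:main} holds for all $\gamma$, and conclusion 1 holds for all $\gamma>\gamma_0(N,\nu,K)$.
\end{theorem}

This covers the nearest-neighbor square grid with each product $v_iv_j$ flipped with probability $\eps$, provided $(1-2\eps)^2<1/2$ \cite{Kesten}.

Both impossibility statements come from a simpler observation model. Replace $B$ by $z=\sqrt s\,v+g$, where $g\sim\normal(0,I_n)$, and define
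\[
Q(s)=\frac1n\,\E\big\|\E[v\mid A,z]\big\|_2^2 .
\]
We have $Q(0)=0$ and $Q'(0)=\chi_n$. The main technical result is that, at large range, $Q$ never rises above its tangent at the origin.

\begin{theorem}\label{thm:tangent}
Under the hypotheses of Theorem~\ref{thm:main}, $Q(s)\le\chi_ns$ for all $s\ge0$ and all $n$. Under those of Theorem~\ref{thm:short}, $Q(s)\le\chi_ns+K_0s^2$ with $K_0=K_0(N,\nu,K)$.
\end{theorem}

\paragraph{What is not proved.} We expect $Q(s)\le\chi_ns$ to hold on every graph, but we have not been able to prove this. Theorem~\ref{thm:main} does not reach the point where the graph alone becomes informative. It also does not cover unsigned graphs whose degree is much smaller than $N$; only Theorem~\ref{thm:short} applies to them. We do not determine the optimal overlap above the threshold. Finally, we have no closed form for $\chi$, although \eqref{eq:local} approximates it to any accuracy by a local computation.

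\section{Related work}\label{sec:related}

The threshold of \cite{DMMS,LuSen} has been extended to several network layers, at large degree by Ma and Nandy \cite{MaNandy} and at bounded degree by Gong, Huang and Li \cite{GHL}. Duranthon and Zdeborov\'a \cite{DZ} conjecture the optimal accuracy. None of these models has geometry. Gaussian mixtures with dependent labels are studied in \cite{LMM,KN}, where the dependence comes from an Ising or Markov prior and the questions concern parameter estimation and clustering error rates.

Without covariates, block models with geometry were studied by Sankararaman and Baccelli \cite{SB}, synchronization on grids by Abbe et al.\ \cite{AMMSS}, and estimation on amenable graphs by El Alaoui and Montanari \cite{EM}. Sharp thresholds are known for exact recovery at logarithmic degree \cite{GNW}. At bounded degree, the main tool for impossibility is the information percolation method of Abbe and Boix-Adser\`a \cite{AB} and Polyanskiy and Wu \cite{PW}. Lemma~\ref{lem:perc} is a version of their results. Used directly, it gives impossibility only when $\mu^2/\gamma$ is below the inverse of a percolation susceptibility, which is in general larger than $\chi$. We are not aware of an earlier exact weak recovery threshold for a noisy geometric block model with high-dimensional covariates.

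Several other ideas are borrowed. Aubin et al.\ \cite{Aubin} derive linear stability thresholds and spectral methods for spiked matrices with structured priors, and $\mu^2\chi/\gamma=1$ is a threshold of that kind. Our filter is a matrix form of the preprocessing of Mondelli and Montanari \cite{MM}, and its analysis uses a Gaussian comparison as in \cite{DMMS}. Self-avoiding path estimators come from \cite{Massoulie,HS}. The perturbation in Appendix~\ref{app:converse} is standard in low-rank estimation \cite{LM}. Sly \cite{Sly} and Mossel, Sly and Sohn \cite{MSS} obtain exact thresholds at large finite degree by treating small and large overlaps separately. We do the same, but their arguments rest on a tree recursion, which is not available here.

\section{Graph filtering followed by PCA}\label{sec:algo}

Fix a radius $r$. The estimator is computed in three steps.
\begin{enumerate}
\item For $\dist(i,j)\le r$, let $D_{ij}$ be the posterior mean of $v_iv_j$ given the $A_e$ with $e\subset\ball(i,r)\cup\ball(j,r)$. For other pairs let $D_{ij}=0$.
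\item Let $D_+$ be the positive semidefinite part of $D$, and set
\[
S=\sqrt p\;\frac{D_+}{\|D_+\|_F},\qquad \Phi=S(I+S)^{-1}.
\]
\item Let $w$ be the top right singular vector of $B\Phi^{1/2}$. Output $\hat v\propto\Phi^{1/2}w$.
\end{enumerate}
Each $D_{ij}$ is an explicit function of boundedly many $t_e$, so the running time is polynomial in $n$. The value of $\mu$ enters only through the choice of $r$.

\begin{proposition}\label{prop:algo}
Assume {\rm(G)} and that $\vartheta$ decays exponentially, uniformly in $n$. If $\mu^2\chi/\gamma>1$ and $r$ is a large enough constant, then $\hat v$ achieves weak recovery.
\end{proposition}

\section{Proof overview}\label{sec:overview}

A cavity argument shows that, near a typical vertex, the covariates act like Gaussian side information whose strength is determined by the overlap. This gives the following reduction.

\begin{proposition}\label{prop:converse}
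Assume {\rm(G)}, that $\vartheta(r)\to0$ uniformly in $n$, and that $Q(s)\le\chi_ns+K_0s^2$ for all $s$ and $n$. If $\mu^2\chi/\gamma\le1$ and $K_0\mu^3/\gamma^2<1$, then $\E\<\hat v,v\>^2/n^2\to0$ for every estimator.
\end{proposition}

Under the hypotheses of Theorem~\ref{thm:main}, $\vartheta$ decays exponentially by \eqref{eq:decay}. That theorem therefore follows from Theorem~\ref{thm:tangent} and Propositions~\ref{prop:algo} and~\ref{prop:converse}, with $K_0=0$. For Theorem~\ref{thm:short}, note that $\mu^2\chi/\gamma\le1$ implies $\mu^3/\gamma^2\le\gamma^{-1/2}$, so we can take $\gamma_0=K_0^2$.

It remains to explain why $Q(s)\le\chi_ns$. Percolation bounds $\chi_n$ from above, self-avoiding paths bound it from below, and the two bounds differ by about $1/N$. The saturation of a binary label gains a factor $1-\Omega(s)$ for small $s$. This absorbs the discrepancy as soon as $s\ge N^{-9/10}$.

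For smaller $s$ no such approximation is accurate enough, and we prove instead that $Q$ is concave. If $\Sigma$ is the posterior covariance and $\kappa$ the tensor of posterior third cumulants, then
\[
nQ''(s)=\E\|\kappa\|_F^2-2\,\E\tr\Sigma^3 .
\]
The subtracted term is at least about $2n$, so it is enough to show that $\E\|\kappa\|_F^2\ll n$. We do this on regions of about $N$ vertices. On such a region, percolation bounds how well \emph{any} method can estimate $v^{\otimes3}$. An estimator built from pair correlations alone nearly meets this bound. By Pythagoras' theorem it must be close to the posterior mean of $v^{\otimes 3}$, and this forces $\kappa$ to be small. Approximate bounds thus determine the sign of $Q''$, which gives the exact inequality.

\appendix

\section{Comparison with percolation}

From now on, $\|\cdot\|$ is the Euclidean norm of a vector, or the Frobenius norm of a matrix or tensor. In this appendix the data are $A$ and $z_i=\sqrt{s_i}\,v_i+g_i$, with arbitrary $s_i\ge0$. Brackets $\<\,\cdot\,\>$ with a single argument denote posterior expectation. In the associated percolation, edge $e$ is open with probability $\eta_e^*$ and vertex $i$ is \emph{marked} with probability $1-e^{-s_i}$, all independently.

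\begin{lemma}[after \cite{AB,PW}]\label{lem:perc}
\begin{enumerate}
\item[(a)] $\E\<v_{i_1}\cdots v_{i_k}\>^2$ is at most the probability that every cluster without a marked vertex contains an even number of the indices $i_1,\dots,i_k$, counted with multiplicity.
\item[(b)] Let $|f|\le1$ depend only on the labels in $J\subset W\subset[n]$. Let $\cF_W^-$ be generated by the observations on the vertices and edges inside $W$. Let $\cF^+_W$ be generated by all observations and the labels outside $W$. Then
\[
\E\big(\E[f\mid\cF^+_W]-\E[f\mid\cF^-_W]\big)^2\le\P(J\leftrightarrow W^c).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one observation, of a bit $x$ equal to $v_iv_j$ or $v_i$, and condition on all the others. Let $m$ be the conditional mean of $x$, and write the conditional mean of a target $f$ given $x$ as $a_0+a_1x$. The observation moves $m$ to $(m+t)/(1+mt)$. It therefore increases the second moment of the posterior mean of $f$ by
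\[
a_1^2(1-m^2)^2\,\E_0\frac{t^2}{1+mt}\ \le\ \eta^*a_1^2(1-m^2).
\]
The right side is the increase produced by an erasure channel that reveals $x$ with probability $\eta^*$. So replacing observations by such erasure channels, one at a time, can only increase this second moment.

For a symmetric channel, $\E_0[t^2/(1+mt)]=\E_0[t^2/(1-m^2t^2)]$, and hence $\eta^*=\eta$. The Gaussian channel is symmetric. Its parameter is $\eta(s)=\E m_s^2$, where $m_s$ is the posterior mean of a single uniform bit. Since $\eta'(s)=\E(1-m_s^2)^2\le1-\eta(s)$, we have $\eta(s)\le1-e^{-s}$. Replacing every observation now gives (a).

For (b), let $H'$ be an induced subgraph containing $J$. Write $I(H',T)$ for the second moment of the posterior mean of $f$, given the observations inside $H'$ and the labels on $T$. For $T$ disjoint from $J$ we show, by induction on the number of vertices, that
\[
I(H',T)\le I(H'\setminus T,\emptyset)+\P_{H'}(T\leftrightarrow J).
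\]
This is trivial if $T=\emptyset$. Otherwise, replace the edges leaving $T$ by erasure channels, and let $T'$ be the random set of outside vertices whose labels they reveal. Then $I(H',T)\le\E_{T'}I(H'\setminus T,T')$. We also have
\[
I(H'\setminus T,T')\le I(H'\setminus T,\emptyset)+\P_{H'\setminus T}(T'\leftrightarrow J).
\]
If $T'$ meets $J$, this holds because $|f|\le1$. If not, it follows from the induction hypothesis and $I(H'\setminus(T\cup T'),\emptyset)\le I(H'\setminus T,\emptyset)$. Averaging over $T'$ completes the induction. Now take $H'=H$ and $T=W^c$.
\end{proof}

By orthogonality, the bound in (b) still holds when $\cF_W^-$ is replaced by any $\sigma$-field between $\cF_W^-$ and $\cF_W^+$.

\section{Proof of Theorem \ref{thm:tangent}}

Let $m$, $\Sigma$ and $\kappa$ be the posterior mean, covariance and third cumulant tensor of $v$. Realize the side information as the process $sv+(\text{Brownian motion})_s$. The stochastic localization equations \cite{Eldan,EMloc} read
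\[
\de m=\Sigma\,\de\beta,\qquad \de\Sigma_{ij}=\sum_k\kappa_{ijk}\,\de\beta_k-(\Sigma^2)_{ij}\,\de s,
\]
where $\beta$ is a Brownian motion. It\^o's formula gives
\begin{align}\label{eq:deriv}
Q'(s)=\frac1n\E\|\Sigma\|^2,\qquad
Q''(s)=\frac1n\E\big[\|\kappa\|^2-2\tr\Sigma^3\big]\le\frac1n\E\|\kappa\|^2-2(1-Q(s))^3 .
\end{align}
The inequality uses $\tr\Sigma^3\ge\sum_i\Sigma_{ii}^3$ and Jensen's inequality. By sign symmetry, $Q(0)=0$ and $Q'(0)=\chi_n$.

Suppose that $\{i,j,k\}$ has diameter $r$. One of its points, say $i$, is at distance at least $r/2$ from the other two. With posterior covariances,
\[
\kappa_{ijk}=\Cov(v_i,v_jv_k)-m_j\Cov(v_i,v_k)-m_k\Cov(v_i,v_j).
\]
Lemma~\ref{lem:perc}(b), with $f=v_i$ and $W^c=\{j,k\}$, bounds the second moment of each covariance by $\vartheta(r/2)$. For $r=0$ this bound is trivial. By (G),
\begin{align}\label{eq:far}
\frac1n\sum_{{\rm diam}\{i,j,k\}=r}\E\kappa_{ijk}^2\le 9N^2(r+1)^{2\nu}\vartheta(r/2).
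\end{align}
Under the hypotheses of Theorem~\ref{thm:short} this is summable in $r$, so $Q''\le2K_0$. This proves the second assertion.

For the rest of this appendix we assume the hypotheses of Theorem~\ref{thm:main}, with $c<1/10$ to be chosen at the end. Put $L=\lceil N^{2c}\rceil$. We write $x\lesssim y$ if $x\le K_1L^{K_1}y$ for all $N\ge N_0(K,\nu,c)$, where $K_1$ depends only on $K$ and $\nu$.

For $0\le b\le1$ we have $1-m^2\le(1+b^2)(1-b|m|)$. So weak channels, like symmetric ones, satisfy $\eta_e^*\le(1+K/N)\eta_e$. Consequently
\begin{align}\label{eq:decay}
\max_i\sum_{e\ni i}\eta^*_e\le1-\tfrac12N^{-c},\qquad \vartheta(r)\le\exp(-\tfrac12rN^{-c}).
\end{align}
In particular, connections over a distance of order $L$ have probability smaller than any power of $N$.

\subsection{Pair correlations}

For a set $P$ of edges, write $t^P$, $\eta^P$ and $(\eta^*)^P$ for the products over $P$. Let ${\cal P}_{ij}$ be the set of self-avoiding paths from $i$ to $j$ of length at most $L$; for $i=j$ it contains only the empty path. Define
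\[
F_{ij}=\sum_{P\in{\cal P}_{ij}}t^P,\qquad G_{ij}=\sum_{P\in{\cal P}_{ij}}\eta^P .
\]
Let $G^*_{ij}$ be the sum of $(\eta^*)^P$ over self-avoiding paths of all lengths. Lemma~\ref{lem:perc}(a) gives $\E C_{ij}^2\le\P(i\leftrightarrow j)\le G^*_{ij}$. From \eqref{eq:decay} and $(1+K/N)^L-1\lesssim1/N$ we get
\begin{align}\label{eq:G}
\sum_jG^*_{ij}\lesssim1,\qquad\sum_j(G^*_{ij}-G_{ij})\lesssim 1/N .
\end{align}

\begin{lemma}\label{lem:paths}
For every $i$ and every $W\subset[n]$,
\[
\sum_j\big(G^*_{ij}-\E C_{ij}^2\big)\lesssim\frac1N,\qquad
\sum_j\E(C_{ij}-F_{ij})^2\lesssim\frac1N,\qquad
\E\Big(\sum_{j\in W}F_{ij}v_j\Big)^2\lesssim1 .
\]
\end{lemma}

\begin{proof}
For $e=kl$, we have $\E[t_e\mid v]=\eta_ev_kv_l$ and $\E[t_e^2\mid v]=\eta_e+v_kv_l\E_0t_e^3$. Along the edges of a forest, the products $v_kv_l$ are independent uniform signs. Hence, for $P\in{\cal P}_{ij}$ and $P'\in{\cal P}_{ij'}$,
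\[
\E[t^Pv_iv_j]=\eta^P,\qquad \E[t^Pt^{P'}v_jv_{j'}]=\eta^{P\cup P'} .
\]

Fix $P$. An \emph{excursion} is a nonempty directed path with both endpoints on $P$ that shares no edge and no interior vertex with $P$. Choose its endpoints, bound the weight of its last edge by $K/N$, and sum over its other steps. This shows that excursions have total weight at most
\[
\omega=\frac{(L+1)^2K}{N(1-\lambda^2)}\le\frac12,\qquad\text{and}\qquad \omega\lesssim\frac1N .
\]
A path $P'$ from $i$ is determined by its ordered list of excursions and by its final piece, which starts at its last visit to $P$. The final pieces have total weight at most $(L+1)/(1-\lambda^2)$. Thus $\sum_{P'}\eta^{P'\setminus P}\lesssim1$, and summing over $P$ gives the third bound.

If $P'\neq P$ has the same endpoints as $P$, it has at least one excursion. Therefore $\E F_{ij}^2\le(1+2\omega)G_{ij}$. Since $\E[C_{ij}F_{ij}]=\E[v_iv_jF_{ij}]=G_{ij}$,
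\[
\big(G^*_{ij}-\E C_{ij}^2\big)+\E(C_{ij}-F_{ij})^2\le G^*_{ij}-G_{ij}+2\omega G_{ij}.
\]
Both terms on the left are nonnegative. Sum over $j$ and use \eqref{eq:G}.
\end{proof}

\subsection{Third cumulants in one region}

\begin{proposition}\label{prop:kappa}
Let $W$ be a ball of radius $3L$, and let $s\le N^{-0.9}$. Suppose that the side information has strength $s$ on $W$ and strength $0$ elsewhere. Then $\sum_{i,j,k\in W}\E\kappa_{ijk}^2\lesssim N^{0.83}$.
\end{proposition}

\begin{proof}
In this proof all vectors, matrices and tensors are restricted to indices in $W$. Note that $|W|\lesssim N$. Let
\[
M=\<vv^\sT\>,\qquad T=\<v^{\otimes3}\>,\qquad \ell=\sqrt s\,Cz,\qquad X=\|C\|^2,\qquad \sG=\sum_{i,j\in W}G^*_{ij}.
\]
Here $C=\E[M\mid A]$ is the positive semidefinite matrix of \eqref{eq:chi}. By \eqref{eq:G} and Lemma~\ref{lem:paths},
\begin{align}\label{eq:X}
\sG\lesssim N,\qquad 0\le\sG-\E X\lesssim1 .
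\end{align}

\emph{Step 1: overlap moments.} Let $R=\sum_{i\in W}v_i^1v_i^2$ be the overlap of two independent posterior samples. Then
\[
\<R^k\>=\sum_{i_1,\dots,i_k\in W}\<v_{i_1}\cdots v_{i_k}\>^2 .
\]
Apply Lemma~\ref{lem:perc}(a), and partition the indices into blocks according to their clusters. Blocks of odd size must be connected to a marked vertex. By the BK inequality \cite{BK}, the contribution of a partition is at most a product over its blocks.

After summing over its indices, a block of size one contributes at most $s\sG$, and a block of size two at most $\sG$. For larger blocks we use the tree-graph inequality \cite{AN}: if all mean cluster sizes are at most $x$, then their $k$-th moments are at most $(2k-3)!!\,x^{2k-1}$. Here $x\lesssim1$. So a block of any fixed size contributes $\lesssim N$, and a block of size three, which also needs a marked vertex, contributes $\lesssim sN$. We obtain
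\begin{align}\label{eq:upper}
\E\|m\|^2\le s\sG,\qquad \E\|M\|^2\le\sG+(s\sG)^2,\qquad \E\|T\|^2-3s\sG^2\lesssim sN+(sN)^3 .
\end{align}
Since $s\sG\lesssim N^{1/2}$, we also obtain, for $k\le150$,
\begin{align}\label{eq:moments}
\E X^k\le\E\|M\|^{2k}\le\E\<R^{2k}\>\lesssim N^k .
\end{align}
Next, $\|\ell\|^2\le2s^2X|W|+2s\|Cg\|^2$, so $\E\|\ell\|^{2k}\lesssim N^{0.2k}$. By Markov's inequality with $k=150$, the event
\[
{\cal E}=\big\{X\le N^{1.02},\ \|M\|^2\le N^{1.02},\ \|\ell\|^2\le N^{0.22}\big\}
\]
satisfies $\P({\cal E}^c)\lesssim N^{-3}$.

\emph{Step 2: large eigenvalues of $C$.} Let $\Pi$ project onto the eigenvectors of $C$ with eigenvalue above $N^{1/3}$. Then $\Pi\preceq N^{-1/3}C$, so
\[
\|\Pi C\|^2\le2\|\Pi F\|^2+2\|C-F\|^2\le2N^{-1/3}\tr(FCF)+2\|C-F\|^2 .
\]
Since $F$ is a function of $A$, we have $\E\tr(FCF)=\E\|Fv\|^2$. Lemma~\ref{lem:paths} then gives $\E\|\Pi C\|^2\lesssim N^{2/3}$. Now $\tr C^4\le N^{2/3}X+X\|\Pi C\|^2$. Using this on $\cal E$, and $\tr C^4\le|W|^4$ on ${\cal E}^c$, we get
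\begin{align}\label{eq:C4}
\E\tr C^4\lesssim N^{1.7}.
\end{align}

\emph{Step 3: approximating the posterior moments.} For a vector $x$ and a symmetric matrix $Y$, define $(x\circ Y)_{ijk}=x_iY_{jk}+x_jY_{ik}+x_kY_{ij}$. Then
\[
\|x\circ Y\|^2=3\|x\|^2\|Y\|^2+6\|Yx\|^2\le9\|x\|^2\|Y\|^2 .
\]
We have $\E[v^\sT Cv\mid A]=X$ and $\E[zz^\sT\mid A]=I+sC$. Since $\ell\circ C$ is a function of the data, Jensen's inequality gives
\[
\E\<T,\ell\circ C\>=3\,\E\big[\<\ell,v\>\,v^\sT Cv\big]=3s\,\E(v^\sT Cv)^2\ge3s\,\E X^2 .
\]
Moreover
\[
\E\|\ell\circ C\|^2=3\,\E\big[sX^2+s^2X\tr C^3\big]+6\,\E\big[s\tr C^4+s^2\tr C^5\big].
\]
Both $X\tr C^3$ and $\tr C^5$ are at most $X^{5/2}$. Also $\sG^2-\E X^2\le\sG^2-(\E X)^2\lesssim N$ by \eqref{eq:X}. With \eqref{eq:upper}--\eqref{eq:C4}, the terms of order $sN^2$ cancel:
\begin{align}
\E\|T-\ell\circ C\|^2&\le\E\|T\|^2-3s\,\E X^2+6s\,\E\tr C^4+9s^2\,\E X^{5/2}\nonumber\\
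&\lesssim sN+(sN)^3+sN^{1.7}+s^2N^{2.5}\lesssim N^{0.8}.\label{eq:T}
\end{align}
The same calculation for the first two moments gives
\begin{align}
\E\|m-\ell\|^2&\le s(\sG-\E X)+s^2\,\E\tr C^3\lesssim s+s^2N^{1.5}\lesssim N^{-0.3},\label{eq:m}\\
\E\|M-C\|^2&=\E\|M\|^2-\E X\lesssim 1+(sN)^2\lesssim N^{0.2}.\label{eq:M}
\end{align}

\emph{Step 4: the cumulant.} We have
\[
\kappa=T-m\circ M+2m^{\otimes3}=(T-\ell\circ C)-(m-\ell)\circ C-m\circ(M-C)+2m^{\otimes3}.
\]
Since $M\succeq mm^\sT$, on $\cal E$ we have $\|m\|^2\le\|M\|\le N^{0.51}$. Hence, on $\cal E$,
\[
\|m\|^6\le2\|m\|^4\big(\|m-\ell\|^2+\|\ell\|^2\big)\le2N^{1.02}\|m-\ell\|^2+2N^{0.73}\|m\|^2,
\]
and therefore
\[
\|\kappa\|^2\lesssim\|T-\ell\circ C\|^2+N^{1.02}\|m-\ell\|^2+N^{0.51}\|M-C\|^2+N^{0.73}\|m\|^2 .
\]
By \eqref{eq:T}--\eqref{eq:M} and \eqref{eq:upper}, the four expectations are $\lesssim N^{0.8}$, $N^{0.72}$, $N^{0.71}$ and $N^{0.83}$. On ${\cal E}^c$ we use $\|\kappa\|^2\le36|W|^3$, which contributes $\lesssim1$.
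\end{proof}

\subsection{Completing the proof}

Let the side information again have strength $s$ everywhere, and put $s_1=N^{-0.9}$.

Suppose first that $s\le s_1$. Choose a maximal set of centers at pairwise distances greater than $L$. Their unit balls are disjoint, so by (S) there are at most $Kn/N$ centers. Every triple of diameter at most $L$ lies in $\ball(x,2L)$ for some center $x$.

For such a triple, let $W=\ball(x,3L)$. The full data, and the data with the side information outside $W$ deleted, both generate $\sigma$-fields between $\cF_W^-$ and $\cF^+_W$. By Lemma~\ref{lem:perc}(b), the deletion changes the posterior moments of the triple, and hence $\kappa_{ijk}$, by $O(\vartheta(L)^{1/2})$ in $L^2$. Apply Proposition~\ref{prop:kappa} to each center, and \eqref{eq:far} and \eqref{eq:decay} to the triples of larger diameter. This gives
\[
\frac1n\E\|\kappa\|^2\lesssim N^{-0.17}.
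\]

Next, for every $s$, Lemmas~\ref{lem:perc}(a) and~\ref{lem:paths} give
\begin{align}\label{eq:large}
Q(s)\le(1-e^{-s})\,\frac1n\sum_{i,j}G^*_{ij}\le(1-e^{-s})(1+\eps_N)\chi_n,\qquad \eps_N\lesssim 1/N .
\end{align}
In particular $Q(s_1)\lesssim N^{-0.9}$.

Now choose $c$ so small, and then $N_0$ so large, that the finitely many factors $K_1L^{K_1}$ are all at most $N^{0.05}$. By \eqref{eq:deriv}, $Q''<0$ on $[0,s_1]$, so $Q(s)\le\chi_ns$ there. For $s\ge s_1$ we have $(1-e^{-s})/s\le1-s_1/3$, while $\eps_N\le N^{-0.95}\le s_1/3$. So \eqref{eq:large} gives $Q(s)\le\chi_ns$ in this range too. \qed

\section{Proof of Proposition \ref{prop:converse}}\label{app:converse}

An observation of a vector $x$ \emph{at strength $\tau$} means $\sqrt\tau\,x$ plus fresh standard Gaussian noise.

\begin{lemma}\label{lem:perturb}
Let $x\in\reals^k$ have all moments, with $\E\|x\|^2=k$. Let $\cD_0$ consist of arbitrary data, an independent $\delta'$ uniform in $[\delta,2\delta]$, and an observation of $x$ at strength $\delta'$. Put $\bar x=\E[x\mid\cD_0]$, and let $y$ be a further observation at strength $\tau$. Then
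\begin{gather*}
\E\|\Cov(x\mid\cD_0)\|^2\le k/\delta,\qquad \E\|\E[x\mid\cD_0,y]-\bar x\|^2\le\tau k/\delta,\\
\E\,{\rm KL}\big({\rm Law}(y\mid\cD_0)\,\big\|\,\normal(\sqrt\tau\,\bar x,I)\big)\le\tau^2k/\delta .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\phi(r)\in[0,k]$ be the value of $\E\|\bar x\|^2$ when $\delta'=r$. As in \eqref{eq:deriv}, $\phi'$ is the expected squared norm of the posterior covariance, which gives the first bound. Strengths add, so the second quantity is $\E[\phi(\delta'+\tau)-\phi(\delta')]\le\tau k/\delta$. The third equals $\frac\tau2\E\|x-\bar x\|^2-I(x;y\mid\cD_0)$. By the I-MMSE identity \cite{GSV}, this is $\frac12\int_0^\tau\E[\phi(\delta'+r)-\phi(\delta')]\,\de r$.
\end{proof}

We also use the following fact. Suppose that two joint laws of a target and some data are within $o(1)$ in total variation. Then their posteriors are within $o(1)$ in expected total variation. If the target has bounded moments of every order under both laws, it follows that fixed moments of the posterior means agree up to $o(1)$.

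Write $U=\sqrt p\,u$ and $Y=\sqrt p\,B=\sqrt{\mu/n}\,Uv^\sT+Z$. Fix $\delta\in(0,1)$. Give the observer independent $\delta_1,\delta_2$, uniform in $[\delta,2\delta]$, together with observations $z$ of $v$ and $z'$ of $U$ at these strengths. Let $\cD$ denote all the data, and let $\bar v$ and $\bar U$ be the posterior means. Set
\[
\rho_v=\frac{\|\bar v\|^2}{n},\qquad\rho_u=\frac{\|\bar U\|^2}{p},\qquad\Gamma=\frac{\delta_2+\mu\rho_v}{1+\delta_2+\mu\rho_v}.
\]

\emph{Removing two rows.} Fix $a\ne b$ in $[p]$. Obtain $\cD'$ from $\cD$ by deleting rows $a,b$ of $Y$ and the entries $z'_a,z'_b$, and let $\bar v'=\E[v\mid\cD']$. The pair $(U_a,U_b)$ is independent of $(v,\cD')$. Given this pair, the two rows amount to one observation of $v$ at strength $\mu(U_a^2+U_b^2)/n$, together with independent noise.

Lemma~\ref{lem:perturb} now has two consequences. First, $\E\|\bar v-\bar v'\|^2=O(1)$. Second, replacing $v$ by $\bar v'$ in these two rows changes the law of $(U_a,U_b,\cD)$ by $o(1)$ in total variation. After the replacement, and given $\cD'$, the variables $U_a$ and $U_b$ are seen through independent scalar Gaussian channels of strength $\delta_2+\mu\|\bar v'\|^2/n$. Hence $\E\bar U_a^2=\E\Gamma+o(1)$ and $\E\bar U_a^2\bar U_b^2=\E\Gamma^2+o(1)$. By exchangeability of the rows,
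\begin{align}\label{eq:rows}
\E\rho_u=\E\Gamma+o(1),\qquad\E\rho_u^2=\E\Gamma^2+o(1).
\end{align}

\emph{Removing a ball.} Fix $r$, and let $W=\ball(i,r)$ and $W^+=\ball(i,r+1)$. Obtain $\cD^i$ from $\cD$ by deleting the columns of $Y$ and the entries of $z$ indexed by $W$, deleting the $A_e$ with $e$ touching $W$, and adding the labels on $W^+\setminus W$. Let $\bar U^i=\E[U\mid\cD^i]$. The labels on $W$ are independent of $(U,\cD^i)$. Given these labels, the deleted columns amount to an observation of $U$ at strength $\mu|W|/n$, and the other deleted data carry no further information on $U$.

By Lemma~\ref{lem:perturb}, we may replace $U$ by $\bar U^i$ in these columns at a cost $o(1)$ in total variation. They then become independent scalar observations of the labels on $W$, at strength $\mu\|\bar U^i\|^2/n$. Therefore, uniformly in $i$,
\begin{align}\label{eq:ball}
\E\bar v_i^2\le\E\,\varphi_i\big(\delta_1+\mu\|\bar U^i\|^2/n,\ v\big)+o(1).
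\end{align}
Here $\varphi_i(s,v)$ is the conditional mean of $\E[v_i\mid\cF_W^+]^2$ given the labels outside $W$, in the model with side information of strength $s$ and no covariates. This function lies in $[0,1]$, is $|W|$-Lipschitz in $s$, and depends on $v$ only through the labels on $W^+\setminus W$.

We next compare $\bar U^i$ with $\bar U$ through $\tilde U=\E[U\mid\cD,v_{W^+}]$. Lemma~\ref{lem:perturb} gives $\E\|\tilde U-\bar U^i\|^2=O(1)$. By Cauchy--Schwarz, conditioning on an event of probability $\pi$ moves a mean by squared distance at most $\|\Cov\|_{\rm op}/\pi$. Summing over the values of $v_{W^+}$,
\[
\E\|\tilde U-\bar U\|^2\le2^{|W^+|}\,\E\|\Cov(U\mid\cD)\|_{\rm op}=O(\sqrt n).
\]
So the strength in \eqref{eq:ball} may be replaced by $\delta_1+\mu\rho_u/\gamma$, which is tight and does not depend on $i$.

Each $\varphi_i(s,v)$ is independent of all but boundedly many others. Hence $n^{-1}\sum_i\varphi_i(s,v)$ concentrates around its mean, uniformly for $s$ in compact sets. By Lemma~\ref{lem:perc}(b), this mean is at most $Q(s)+\vartheta(r)$. Average \eqref{eq:ball} over $i$, and let $r\to\infty$ after $n\to\infty$. We get
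\[
\E\rho_v\le\E\,Q(\delta_1+\mu\rho_u/\gamma)+o(1).
\]

\emph{Conclusion.} We have $\delta_2+\mu\rho_v=\Gamma/(1-\Gamma)\ge\Gamma+\Gamma^2$. The assumed bound on $Q$ and \eqref{eq:rows} therefore give
\[
\E\Gamma+\E\Gamma^2\le\frac{\mu^2\chi}{\gamma}\,\E\Gamma+\frac{K_0\mu^3}{\gamma^2}\,\E\Gamma^2+O(\delta)+o(1).
\]
By the hypotheses on $\mu$ and $\gamma$, it follows that $\limsup\E\Gamma^2=O(\delta)$. Since $\Gamma\ge\mu\rho_v/(3+\mu)$, we get $\limsup\E\rho_v=O(\sqrt\delta)$. Finally, for any estimator,
\[
\frac{\E\<\hat v,v\>^2}{n^2}\le\E\rho_v+\frac1n\E\|\Cov(v\mid\cD)\|_{\rm op}\le\E\rho_v+\frac1{\sqrt{\delta n}} .
\]
Let $n\to\infty$ and then $\delta\to0$. \qed

\section{Proof of Proposition \ref{prop:algo}}

\emph{The filter.} Use Lemma~\ref{lem:perc}(b) for pairs within distance $r$, and Lemma~\ref{lem:perc}(a) for the others. This gives
\begin{align}\label{eq:local}
0\le\chi_n-\frac1n\E\|D\|^2\le2N(r+1)^\nu\vartheta(r)+\sum_{k>r}N(k+1)^\nu\vartheta(k),
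\end{align}
and the right side tends to zero as $r\to\infty$. Also $\E\,v^\sT Dv=\E\|D\|^2$. Both $v^\sT Dv$ and $\|D\|^2$ are sums of $n$ bounded terms with bounded dependence, so their variances are $O(n)$.

We have $v^\sT D_+v\ge v^\sT Dv$ and $\|D_+\|\le\|D\|$. Since $\mu^2\chi/\gamma>1$, we can fix $r$ and $\eps>0$ such that, with high probability,
\begin{align}\label{eq:signal}
\frac\mu\gamma\,v^\sT Sv\ge(1+\eps)\,p .
\end{align}
The matrix $D$ has bounded row sums and unit diagonal. So $\|D_+\|\ge\sqrt n$, and $\|S\|_{\rm op}$ is bounded by a constant. From now on we condition on $(v,A)$ satisfying \eqref{eq:signal}. For $x\in(0,1]$ let
\[
\psi(x)=\frac1x+\frac1p\tr\big[\Phi(I-x\Phi)^{-1}\big].
\]
Since $\Phi(I-\Phi)^{-1}=S$ and $\|S\|^2=p$, we have $\psi(1)=1+\tr S/p$ and $\psi'(1)=0$. Moreover $\psi''\ge2$.

\emph{The noise.} Let $h,h'$ be independent standard Gaussian vectors. Compare the processes $\<a,Zb\>$ and $\|b\|\<h,a\>+\<h',b\>$, indexed by unit vectors $a$ and by $b=\Phi^{1/2}y$ with $\|y\|=1$. The squared increment of the second exceeds that of the first by
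\[
\|b-b'\|^2-2\<a,a'\>\big(\|b\|\|b'\|-\<b,b'\>\big)\ge(\|b\|-\|b'\|)^2\ge0 .
\]
Put $y'=(I+S)^{-1/2}y$. Then $b=S^{1/2}y'$ and $\|b\|^2+\|y'\|^2=1$. By Cauchy--Schwarz, the second process is at most $(\|h\|^2+\<h',Sh'\>)^{1/2}$. The Sudakov--Fernique inequality and Gaussian concentration give, with high probability,
\begin{align}\label{eq:noise}
\frac1p\|Z\Phi^{1/2}\|_{\rm op}^2\le\psi(1)+o(1).
\end{align}

\emph{The outlier.} We have $x\Phi(I-x\Phi)^{-1}=xS(I+(1-x)S)^{-1}$. By \eqref{eq:signal}, there is a constant $x<1$ such that
\begin{align}\label{eq:x}
\frac{\mu}{\gamma p}\,v^\sT\Phi(I-x\Phi)^{-1}v\ge\frac{1+\eps/2}{x}.
\end{align}
Rotate $\reals^p$ so that $u$ lies along the first axis. The first row of $\sqrt p\,B$ is then $y=\theta v+g$, where $g$ is standard Gaussian and $\theta^2\to\mu/\gamma$. The other rows form an independent Gaussian matrix $Z_0$. Let $\Xi=\Phi^{1/2}Z_0^\sT Z_0\Phi^{1/2}/p$ and $\zeta=\psi(x)$. Then $\zeta\ge\psi(1)+(1-x)^2$, so by \eqref{eq:noise} $\zeta$ stays a positive distance above the spectrum of $\Xi$.

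We use the deterministic equivalent for sample covariance resolvents \cite{RM}, at a real point outside the limiting support \cite{SC}. It applies at $\zeta=\psi(x)$ because $x\|\Phi\|_{\rm op}\le x<1$ and $\psi'(x)\le-2(1-x)<0$. It states that, for deterministic unit vectors $a$,
\[
a^\sT(\zeta I-\Xi)^{-1}a-\zeta^{-1}a^\sT(I-x\Phi)^{-1}a\to0\quad\text{in probability},
\]
and likewise for normalized traces against bounded deterministic matrices. Together with \eqref{eq:x}, this gives
\begin{align*}
\frac1p\,y^\sT\Phi^{1/2}(\zeta I-\Xi)^{-1}\Phi^{1/2}y
&=\frac1\zeta\Big[\frac{\mu}{\gamma p}\,v^\sT\Phi(I-x\Phi)^{-1}v+\zeta-\frac1x\Big]+o(1)\\
&\ge1+\frac{\eps}{2x\zeta}+o(1).
\end{align*}
Since $\zeta$ is bounded, this exceeds one with high probability. So the matrix $\Phi^{1/2}B^\sT B\Phi^{1/2}=\Xi+\Phi^{1/2}yy^\sT\Phi^{1/2}/p$ has an eigenvalue above $\zeta$.

\emph{The overlap.} By \eqref{eq:cov} and \eqref{eq:noise}, the top singular vector $w$ satisfies
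\[
\sqrt{\psi(1)+(1-x)^2}\le\|B\Phi^{1/2}w\|\le\sqrt{\psi(1)}+\sqrt{\mu/n}\;\|u\|\,\big|\<v,\Phi^{1/2}w\>\big|+o(1).
\]
Here $\psi(1)$ is bounded, $\|u\|\to1$ and $\|\Phi^{1/2}w\|\le1$. Therefore $|\<\hat v,v\>|/n$ is bounded away from zero with high probability. \qed

\section{Proof of Corollary \ref{cor:torus}}

Both examples satisfy (G) and (S), with $K$ depending at most on $b$. For fixed $r$, the quantity $n^{-1}\E\|D\|^2$ is the same on all large tori. So $\chi_n$ converges by \eqref{eq:local}, and Theorem~\ref{thm:main} applies.

The walks starting at a vertex $i$ have total $\eta$-weight $1/(1-\lambda^2)$. Those longer than $L$ have weight $\lesssim1/N$. Those of length at most $L$ that revisit a vertex have weight at most $L^3K/N$: choose the length and the two times of visit, and bound the returning step by $K/N$. By \eqref{eq:G} and Lemma~\ref{lem:paths},
\[
\Big|\chi-\frac1{1-\lambda^2}\Big|\lesssim\frac1N .
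\]
Both terms are at least one, so their reciprocals satisfy the same bound. For $c$ small enough, it is at most $N^{-9/10}$.

In the signed model $\eta_e^*=\eta_e$. Thus $\chi$ is at most the weight of the self-avoiding walks, which is at most $1/(1-\lambda^2)-\lambda^4/(N-1)$. \qed

\end{document}
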